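# PIVOT-SAMPLING ALGORITHM AND NEARLY TIGHT BOUNDS FOR DYNAMIC MONOTONE WEAKLY SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone set function with submodularity ratio $\gamma$ can be maximized under a cardinality constraint $k$, within a factor $1-e^{-\gamma}-\epsilon$, by a number of function evaluations linear in the size $n$ of the ground set. We study how many evaluations are needed to keep such a solution while the ground set changes. Suppose that $\gamma$ is known and that elements are only deleted, or only inserted. Our randomized algorithms keep the above guarantee with high probability, against an adaptive adversary, with $\tilde O(\min\{n,1+\log\Delta\})$ amortized evaluations. Here $\Delta$ is the ratio of the largest to the smallest positive optimal value. For submodular functions, the deletion algorithm keeps a $(1-1/e-\epsilon)$-approximation with polylogarithmically many amortized evaluations, whatever $\Delta$ is. Conversely, fix any $\gamma<1$ and any positive guarantee, and let $k$ lie between a large constant and a small multiple of $n$. Then the dependence on $\Delta$ is necessary in both models. Moreover, mixing insertions with deletions forces $\Omega(n)$ amortized evaluations even for bounded $\Delta$, so that recomputing from scratch is optimal up to a constant factor.

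*2020 Mathematics Subject Classification.* Primary: 90C27; Secondary: 68W20, 68W25, 68Q17.

*Key words and phrases.* Set function maximization, cardinality constraint, submodularity ratio, dynamic algorithm, query lower bound.

## 1. Introduction.

Choosing $k$ features, sensors or representative records out of $n$ candidates amounts to maximizing a monotone set function $f$ under a cardinality constraint. One evaluation of $f$ may require fitting a model or running a simulation, so algorithms are compared by their number of evaluations. Large data sets also change over time, as records are withdrawn and new candidates appear. In the dynamic maximization problem, a good solution must be available after every such update.

The static problem is well understood. For submodular $f$, the greedy algorithm of Nemhauser et al. [17] has guarantee $1-1/e$. The sampling algorithm of Mirzasoleiman et al. [15] comes within $\epsilon$ of it with $O(n\log(1/\epsilon))$ evaluations. Das and Kempe [7] introduce the submodularity ratio $\gamma$ and prove the greedy guarantee $1-e^{-\gamma}$, which Harshaw et al. [11] show to be optimal for polynomially many evaluations. Khanna et al. [12] extend the sampling algorithm to these functions. Han et al. [10], whose work is our starting point, further allow noisy selection in their Stochastic-Lazier-Greedy Algorithm (SLG). Running the SLG after every update solves the dynamic problem with $O(n\log(1/\epsilon))$ evaluations per update.

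Much faster dynamic algorithms exist for submodular functions. Lattanzi et al. [13], Monemizadeh [16] and Banihashem et al. [3] keep a $(1/2-\epsilon)$-approximation under insertions and deletions chosen by an oblivious adversary. The amortized cost in [3, 13] is polylogarithmic. Chen and Peng [6] prove that beating $1/2$ requires a cost polynomial in $n$ when $k$ is small. They also obtain $1-1/e-\epsilon$ at logarithmic cost when there are only insertions. When there are only deletions, in an unknown order, we know of no earlier algorithm that beats $1/2$ at polylogarithmic cost.

These algorithms set an element aside once its marginal contribution is small. This is unsafe for a non-submodular function, because the contribution may grow again. Elenberg et al. [8] use this effect to rule out small-memory streaming algorithms in adversarial order. Their result does not limit a dynamic algorithm, which may store every element.

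Our main contribution is to determine the cost of the dynamic problem up to logarithmic factors. Let $\Delta$ be the ratio of the largest to the smallest positive optimal value during the updates. We count evaluations only, and our algorithms take $\gamma$ as an input.

- **Deletions.** The Pivot-Sampling Algorithm keeps a $(1-e^{-\gamma}-\epsilon)$-approximation at all times, with high probability and against an adaptive adversary. It uses $\tilde O(\min\{n,1+\log\Delta\})$ amortized evaluations. For submodular functions it keeps $1-1/e-\epsilon$ at a polylogarithmic cost independent of $\Delta$ (Theorem 3.3).
- **Insertions.** The Group-Sampling Algorithm has the guarantee $1-e^{-\gamma}-\epsilon$ in the same sense, also with $\tilde O(\min\{n,1+\log\Delta\})$ amortized evaluations (Theorem 4.2).
- **Lower bounds.** Fix $\gamma<1$ and any positive guarantee, and let $k$ lie between a large constant and a small multiple of $n$. Once $\Delta$ may exceed a constant, both models above require $\Omega(\min\{n,\log\Delta\})$ amortized evaluations. With both kinds of update, $\Omega(n)$ amortized evaluations are required even for bounded $\Delta$ (Theorem 5.3).

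Thus, for a fixed guarantee below $1/2$, the cost of mixed updates jumps from polylogarithmic at $\gamma=1$ to at least linear at every $\gamma<1$.

The deletion algorithm maintains a distribution over the elements and draws whole solutions from it. It improves the distribution by rewarding the element at which the value of a random sequence crosses a random level. The total amount of learning is bounded as long as one good solution survives, however often the output is destroyed.

Several ingredients come from earlier work. The update rule is that of the bandit algorithm of Auer et al. [2], and Streeter and Golovin [19] combine such learners with greedy selection. Our weighting of positions follows the non-oblivious and distorted objectives of [9, 11, 20]. Sampling a term of a telescoping sum by bisection is used for submodular minimization by Chakrabarty et al. [5]. Multiplicative weights are used for partially dynamic linear programs by Bhattacharya et al. [4].

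Sect. 2 defines the models. Sect. 3 and Sect. 4 present and analyze the two algorithms. Sect. 5 proves the lower bounds, and Sect. 6 closes with open questions.

## 2. Preliminaries.

Let $U$ be a finite universe. Let $f:2^U\to\mathbb R_{\ge0}$ be a monotone function with $f(\emptyset)=0$, fixed in advance. We write $f(v)=f(\{v\})$, $f_S(T)=f(S\cup T)-f(S)$ and $f_S(v)=f_S(\{v\})$.

**Definition 2.1.** (Submodularity ratio [7]) For $\gamma\in(0,1]$, the function $f$ has submodularity ratio at least $\gamma$, or is *$\gamma$-weakly submodular*, if
$$\sum_{v\in T}f_L(v)\ge\gamma f_L(T)\qquad\text{for all }L,T\subseteq U.$$

The case $\gamma=1$ is submodularity. The property is preserved by nonnegative sums, and by adding elements on which the function does not depend.

Let $V_t$ be the set of available elements after $t$ updates, where $|V_t|\le n$ and $1\le k\le n$. For every $t\ge0$, the algorithm must output a set $S_t\subseteq V_t$ with $|S_t|\le k$. It may evaluate $f$ on any set of elements that have been available so far. We use the following terms.

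- In the *deletion model*, $V_0$ is given and every update removes an element. In the *insertion model*, $V_0=\emptyset$ and every update adds an element. In both, the amortized cost is the total number of evaluations, including preprocessing, divided by $n$.
- In the *fully dynamic model*, $V_0=\emptyset$ and both kinds of update occur. The amortized cost is the total number of evaluations divided by the number of updates.
- An *oblivious* adversary fixes the updates in advance. An *adaptive* adversary chooses each update after seeing all earlier outputs and random choices.
- $OPT_t$ is the largest value of a subset of $V_t$ of size at most $k$.
- $\Delta$ is the ratio of the largest to the smallest positive $OPT_t$, and $\Delta=1$ if none is positive. We put $\Lambda=\min\{n,1+\ln\Delta\}$.

Let $m_t=\max_{v\in V_t}f(v)$, with $m_t=0$ if $V_t$ is empty. Taking $L=\emptyset$ in Definition 2.1 gives
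$$m_t\le OPT_t\le km_t/\gamma.\tag{1}$$

Our algorithms receive $n,k,\gamma$, an accuracy $\epsilon\in(0,1/10]$ and a failure probability $\delta\in(0,1)$. We set
$$\ell=\ln\frac{2n}{\gamma\epsilon\delta},\qquad \beta=\frac{\gamma\epsilon\delta}{4n^3}.$$
The notation $\tilde O$ hides factors polynomial in $\ell$ and $1/\epsilon$.

**Remark 1.** Our algorithms evaluate $f$ only on sets of at most $k$ currently available elements. Their analysis uses Definition 2.1 only for $|L|<k$ and $|T|\le k$, which corresponds to the parameter $\gamma_{\min}$ of [10]. The lower bounds allow evaluations of sets of any size, and their functions satisfy the full definition.

## 3. The pivot-sampling algorithm.

This section treats the deletion model. The algorithm keeps a target $\tau>0$, which estimates the optimal value and only decreases. For the current target, define
$$g(S)=\min\{f(S)/\tau,\,1\}.$$
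Put $w_i=(1-\gamma/k)^{k-i}$ for $0\le i\le k$, with $w_k=1$.

The basic step is Algorithm 1, which we call a *round*. It draws $k$ elements and a random level. The element at which $g$ first reaches that level is the *pivot*, and its weight is increased.

**Algorithm 1.** Pivot-Round

**Input:** a nonempty set $A$, positive weights $(W_v)_{v\in A}$, a target $\tau$, and a step size $\eta$.

**Output:** a subset of $A$ with at most $k$ elements.

```plaintext
set p_v ← (1−ε)·W_v / Σ_{u∈A} W_u + ε/|A|  for every v ∈ A
draw X_1, ..., X_k independently from p, and let R_i = {X_1, ..., X_i}
draw z uniformly from (0,1]
if g(R_k) ≥ z then
    find by bisection the smallest I with g(R_I) ≥ z, and set v ← X_I
    update W_v ← W_v · (1 + η·w_I / p_v)
end if
return R_k
```

Since $g$ is monotone, a round needs at most $1+\lceil\log_2k\rceil$ evaluations.

The rounds run with one value of $\tau$ form a *phase*. A phase works with a set $A$ of *candidates*. If $\gamma<1$, all available elements are candidates. If $\gamma=1$, the candidates are the available elements with $f(v)\ge\epsilon\tau/k$. Deleted elements leave $A$, and the remaining weights are kept. A phase that starts with $N$ candidates may use
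$$T(N)=\left\lceil 5N\epsilon^{-3}\ln(2N/\beta)\right\rceil$$
rounds in total. Let $\alpha_1=1-e^{-\gamma}-5\epsilon$. We assume $\alpha_1>0$, since otherwise the empty set satisfies Theorem 3.3.

**Algorithm 2.** Pivot-Sampling

**Input:** a set $V_0$ and a sequence of deletions.

**Output:** a set $S$ after every update.

```plaintext
evaluate f on every singleton, and set τ ← k·m_0/γ
at the start, and whenever an element of S is deleted,
repeat the following until a new S is set:
    if m_t = 0 then set S ← ∅
    else if m_t ≥ τ then set S ← an available singleton of value m_t
    else if τ > k·m_t/γ then update τ ← (1−ε)τ
    else
        if the phase of τ has not been opened then
            set A ← the candidates, N ← |A|, and W_v ← 1 for all v ∈ A
        end if
        if this phase has used T(N) rounds then update τ ← (1−ε)τ
        else
            set R ← Pivot-Round(A, W, τ, ε²/N)
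            if f(R) ≥ α_1·τ then set S ← R
        end if
    end if
```

Whenever a phase is opened or a round is run, we have
$$m_t<\tau\le km_t/\gamma.\tag{2}$$
In particular, the best available element is a candidate, so $A$ is nonempty. The loop terminates, because every phase has finitely many rounds and $\tau$ eventually falls to at most $m_t$.

For the analysis, call a set $O$ *good* if $|O|\le k$ and $f(O)\ge\tau$. In a round that has a pivot $X_I$, define
$$r=w_I,\qquad r_O=\frac{w_I}{k\,p_{X_I}}\,\mathbf 1[X_I\in O].$$
If there is no pivot, put $r=r_O=0$. The first lemma says that either the drawn set has a high value, or the weights move towards every good set.

**Lemma 3.1.** *If $O\subseteq A$ is good, then for any current weights a round satisfies*
$$\mathbb E[\,r_O-r+g(R_k)\,]\ge1-e^{-\gamma}.$$

**Proof.** We first show that every $R$ with $|R|<k$ satisfies
$$\sum_{o\in O}g_R(o)\ge\gamma(1-g(R)).\tag{3}$$
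This is clear if $g(R)=1$. Otherwise $g_R(o)=\min\{f_R(o)/\tau,\,1-g(R)\}$. If one term equals $1-g(R)$, then (3) holds. If none does, the sum equals $\sum_o f_R(o)/\tau$, which is at least $\gamma f_R(O)/\tau\ge\gamma(1-g(R))$.

Let $F_i=\mathbb E[g(R_i)]$, where $R_0=\emptyset$. Given $X_1,\dots,X_k$, the pivot is at position $i$ with probability
$$g(R_i)-g(R_{i-1})=g_{R_{i-1}}(X_i).$$
Hence
$$\mathbb E[r]=\sum_{i=1}^kw_i(F_i-F_{i-1}).$$
The element $X_i$ has law $p$ and is independent of $R_{i-1}$. Using (3) and $\gamma w_i/k=w_i-w_{i-1}$, we get
$$\mathbb E[r_O]=\frac1k\sum_{i=1}^kw_i\sum_{o\in O}\mathbb E[g_{R_{i-1}}(o)]\ge\sum_{i=1}^k(w_i-w_{i-1})(1-F_{i-1}).$$
Subtraction gives
$$\mathbb E[r_O-r]\ge1-w_0-\sum_{i=1}^k(w_iF_i-w_{i-1}F_{i-1})=1-w_0-F_k.$$
Finally, $w_0\le e^{-\gamma}$. □

The next lemma bounds the total movement of the weights within a phase. A superscript $j$ refers to the $j$th round of the phase.

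**Lemma 3.2.** *Condition on the history up to the opening of a phase with $N$ candidates. With probability at least $1-\beta$, the following holds for every $T$. If the phase has a $T$th round and $A$ contains a good set in that round, then*
$$\sum_{j=1}^Tg(R_k^j)\ge(1-e^{-\gamma}-4\epsilon)T-4N\epsilon^{-2}\ln(2N/\beta).$$

**Proof.** Let $O$ be a good set contained in $A$ in round $T$, and hence in all earlier rounds. Recall that $\eta=\epsilon^2/N$.

Since $p_v\ge(1-\epsilon)W_v/\sum_{u\in A}W_u$, a round multiplies the total weight of $A$ by at most $1+\eta r/(1-\epsilon)$. Deletions only reduce the total weight. So after round $T$, every $o\in O$ satisfies
$$\ln W_o\le\ln N+\frac{\eta}{1-\epsilon}\sum_{j\le T}r^j.$$
On the other hand, $p_v\ge\epsilon/N$ implies $\eta w_I/p_v\le\epsilon$. As $\ln(1+x)\ge(1-\epsilon)x$ on $[0,\epsilon]$,
$$\frac1k\sum_{o\in O}\ln W_o\ge(1-\epsilon)\eta\sum_{j\le T}r_O^j.$$
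We combine these bounds, using $|O|\le k$, $r^j\le1$ and $(1-\epsilon)^{-2}\le1+3\epsilon$. This yields the deterministic inequality
$$\sum_{j\le T}(r_O^j-r^j)\le3\epsilon T+2N\epsilon^{-2}\ln N.\tag{4}$$

Now fix a good subset $O$ of the initial candidates, and put
$$Y_j=1+r_O^j-r^j+g(R_k^j),\qquad B=2+\frac{N}{\epsilon k},\qquad\mu=2-e^{-\gamma}.$$
Then $0\le Y_j\le B$. While $O\subseteq A$, Lemma 3.1 shows that $Y_j$ has mean at least $\mu$, conditionally on everything before round $j$, including the deletions.

Let $\lambda=\epsilon/B$. For $y\in[0,B]$ we have $e^{-\lambda y}\le1-\lambda(1-\epsilon/2)y$. Since $\mu\le2$, the conditional mean of $e^{-\lambda Y_j}$ is at most $e^{-\lambda(\mu-\epsilon)}$. Therefore
$$\exp\Big(\lambda\sum_{j\le T}(\mu-\epsilon-Y_j)\Big),$$
stopped when the phase ends or $O$ loses an element, is a nonnegative supermartingale in $T$ with initial value $1$.

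There are at most $K=(N+1)^{\min\{k,N\}}$ choices of $O$. Apply the maximal inequality for nonnegative supermartingales to each choice, and take a union bound. With probability at least $1-\beta$, for every $T$ and every good $O$ still contained in $A$ in round $T$,
$$\sum_{j\le T}Y_j\ge(\mu-\epsilon)T-\frac B\epsilon\ln\frac K\beta\ge(\mu-\epsilon)T-2N\epsilon^{-2}\ln\frac{2N}\beta.\tag{5}$$
The last step uses $B\le B\min\{k,N\}\le2N/\epsilon$. Subtracting (4) from (5) proves the lemma. □

We can now prove the guarantee for deletions.

**Theorem 3.3.** *Let $f$ be monotone and $\gamma$-weakly submodular. In the deletion model with an adaptive adversary, with probability at least $1-\delta$, the Pivot-Sampling Algorithm satisfies*
$$f(S_t)\ge(1-e^{-\gamma}-7\epsilon)\,OPT_t\qquad\text{for all }t.$$
*Its amortized cost is always $O(\epsilon^{-4}\ell^3\Lambda)$. If $\gamma=1$, it is $O(\epsilon^{-4}\ell^3)$.*

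**Proof.** We first count the phases. By (2), at most $1+\epsilon^{-1}\ln(k/\gamma)$ phases are opened for each nonempty $V_t$. By (1) and (2), the targets of all phases lie within a factor $k^2\Delta/\gamma^2$ of one another. So the number of phases is at most
$$\min\Big\{n\Big(1+\frac1\epsilon\ln\frac k\gamma\Big),\ 1+\frac1\epsilon\ln\frac{k^2\Delta}{\gamma^2}\Big\}=O(\epsilon^{-1}\ell\Lambda).\tag{6}$$
A phase with $N$ candidates uses $O(N\epsilon^{-3}\ell^2)$ evaluations. Together with the $n$ singleton evaluations, this gives the first cost bound.

If $\gamma=1$, an element $v$ is a candidate in a phase only if $\epsilon\tau/k\le f(v)<\tau$. This holds for $O(\epsilon^{-1}\ell)$ targets. The sum of $N$ over all phases is then $O(n\epsilon^{-1}\ell)$, which gives the second cost bound.

By (6), there are at most $nk/(\gamma\epsilon)\le\delta/\beta$ phases. With probability at least $1-\delta$, the conclusion of Lemma 3.2 therefore holds in all of them. Assume that it does.

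**Claim.** *Whenever the algorithm lowers a target $\tau$, we have $OPT_t<(1+\epsilon)\tau$.*

If $\tau>km_t/\gamma$, this follows from (1). Otherwise the phase has used $T=T(N)$ rounds. Call a round successful if its set has value at least $\alpha_1\tau$. After a successful round, an element of $A$ must be deleted before another round is run. So at most $N$ rounds are successful, and
$$\sum_{j\le T}g(R_k^j)\le\alpha_1T+N.$$
If $A$ contained a good set in round $T$, Lemma 3.2 would give
$$\epsilon T\le N+4N\epsilon^{-2}\ln(2N/\beta)<5N\epsilon^{-2}\ln(2N/\beta),$$
contrary to the choice of $T(N)$. Hence $A$ contains no good set, then or later. For $\gamma<1$ this means $OPT_t<\tau$. For $\gamma=1$, removing the non-candidates from an optimal set loses at most $\epsilon\tau$, by submodularity. The claim follows.

Initially $OPT_0\le\tau$, and $OPT_t$ never increases. By the claim, the current target always satisfies $\tau\ge\frac{1-\epsilon}{1+\epsilon}OPT_t$. If $m_t=0$, then $OPT_t=0$ by (1). Otherwise the output has value at least
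$$\alpha_1\tau\ge\alpha_1(1-2\epsilon)OPT_t\ge(1-e^{-\gamma}-7\epsilon)OPT_t.\qquad\square$$

## 4. The group-sampling algorithm.

This section treats the insertion model. As in the algorithm of Chen and Peng [6], we grow a set by accepting gains above a threshold. The new difficulty is that every accepted element may revive old elements, and testing all of them again would cost $n$ evaluations.

We test random groups instead. By monotonicity, an element whose marginal contribution is $s$ times the threshold pays for a whole group of $s$ elements. This allows a search with only $\tilde O(n/k)$ evaluations.

The algorithm keeps an output $S$ and a working set $C$. The target $\tau$ and the threshold $\theta$ always refer to the current $S$ and $C$:
$$\alpha_2=1-e^{-(1-\epsilon)^2\gamma},\qquad\tau=\frac{(1+\epsilon)f(S)}{\alpha_2},\qquad\theta=\frac{(1-\epsilon)\gamma\,(\tau-f(C))}{k}.$$

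Let $\mathcal G$ be the set of powers of two in $[1,\lceil\epsilon k\rceil]$. A *search* draws $\lceil2n\ln(1/\beta)/(\epsilon k)\rceil$ groups for each $s\in\mathcal G$. Each such group consists of $s$ independent uniform samples from $V_t$. The search returns a group $G$ with $f_C(G)\ge s\theta$ if it has drawn one, and fails otherwise.

**Algorithm 3.** Group-Sampling

**Input:** a sequence of insertions.

**Output:** a set $S$ after every update.

```plaintext
set S ← ∅ and C ← ∅
when an element v is inserted:
    if f(v) > (1+ε)·f(S) then set S ← {v}, C ← ∅, and call Grow
    else if f(S) > 0 and f_C(v) ≥ θ then update C ← C ∪ {v}, and call Grow

procedure Grow:
    loop
        if f(C) ≥ (1+ε)·f(S) then set S ← C and C ← ∅
        run a search
        if it returns G then update C ← C ∪ G else return
    end loop
```

Whenever a search is run or a new element is compared with $\theta$, we have $f(C)<\alpha_2\tau$, and so $\theta>0$. Define
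$$\Phi=\sum_{s\in\mathcal G}s\cdot\big|\{v\in V_t:f_C(v)\ge s\theta\}\big|.$$
The following lemma shows that there is always room for another group, and that a small $\Phi$ certifies the output.

**Lemma 4.1.** *Suppose that $f(S)>0$ and $f(C)<\alpha_2\tau$. Then $|C|+\lceil\epsilon k\rceil\le k$. If moreover $OPT_t\ge\tau$, then $\Phi\ge\epsilon k/2$.*

**Proof.** Accepting a group of $s$ samples multiplies $\tau-f(C)$ by at most $1-s(1-\epsilon)\gamma/k$. The same holds with $s=1$ for a newly inserted element. The target has not changed since $C$ was last empty, so
$$\tau e^{-(1-\epsilon)^2\gamma}<\tau-f(C)\le\tau e^{-(1-\epsilon)\gamma|C|/k}.$$
Thus the integer $k-|C|$ exceeds $\epsilon k$, which is the first assertion.

Let $O$ be an optimal set. Let $s^*$ be the largest member of $\mathcal G$, so that $s^*>\epsilon k/2$. If some $o\in O$ has $f_C(o)\ge s^*\theta$, then $\Phi\ge s^*$. Otherwise every $o\in O$ with $f_C(o)\ge\theta$ satisfies $s\theta\le f_C(o)<2s\theta$ for some $s\in\mathcal G$. In that case
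$$2\theta\Phi\ge\sum_{o\in O}f_C(o)-k\theta\ge\gamma(\tau-f(C))-k\theta\ge\epsilon k\theta.\qquad\square$$

**Theorem 4.2.** *Let $f$ be monotone and $\gamma$-weakly submodular. In the insertion model with an adaptive adversary, with probability at least $1-\delta$, the Group-Sampling Algorithm satisfies*
$$f(S_t)\ge(1-e^{-\gamma}-3\epsilon)\,OPT_t\qquad\text{for all }t.$$
*Its amortized cost is always $O(\epsilon^{-2}\ell^3\Lambda)$.*

**Proof.** By Lemma 4.1, all evaluated sets and all outputs have size at most $k$.

Every change of $S$ after the first multiplies $f(S)$ by at least $1+\epsilon$. After the singleton test of update $t$, we have $m_t/(1+\epsilon)\le f(S)\le OPT_t$. By (1), one update therefore causes at most
$$2+\log_{1+\epsilon}(k/\gamma)\le2k/(\gamma\epsilon)$$
changes, and the whole sequence causes $O(\epsilon^{-1}\ln(2k\Delta/\gamma))$ changes. Hence $S$ changes $O(\epsilon^{-1}\ell\Lambda)$ times.

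For a fixed $S$, the set $C$ grows between any two searches, so there are at most $k+1$ searches. A search uses $O(n\ell^2/(\epsilon k))$ evaluations, and each insertion uses at most two more. This gives the cost bound. It also shows that there are at most $4n^3/(\gamma\epsilon)=\delta/\beta$ searches.

A group of $s$ samples is accepted if it contains an element with $f_C(v)\ge s\theta$. So, conditionally on the past, a search started with $\Phi\ge\epsilon k/2$ fails with probability at most
$$\exp\Big(-\frac{\Phi}{n}\cdot\frac{2n\ln(1/\beta)}{\epsilon k}\Big)\le\beta.$$
With probability at least $1-\delta$, every failed search therefore has $\Phi<\epsilon k/2$. Assume this, and consider the end of an update.

If $f(S)=0$, then $m_t=0$, and so $OPT_t=0$. Otherwise the last search failed, and $S$ and $C$ have not changed since. Every element inserted after that search has $f_C(v)<\theta$, so $\Phi$ has not changed either. Lemma 4.1 gives $OPT_t<\tau$. Consequently
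$$f(S)\ge\frac{\alpha_2}{1+\epsilon}\,OPT_t\ge(1-e^{-\gamma}-3\epsilon)\,OPT_t.\qquad\square$$

## 5. The lower bounds.

We show that, when $\gamma<1$, a constant number of elements can switch on a fresh instance of the static problem.

We first need a hard static instance with small marginal contributions. Li et al. [14] prove a static lower bound of $\Omega(n/k)$. Peng and Rubinstein [18] improve it to $n$ divided by a polylogarithmic factor, even for additive functions. To avoid losing that factor, we give a separate proof. It hides heavy elements in noise, in the spirit of the Gaussian lower bounds for adaptive sensing [1], but our noise must be bounded. As usual, algorithms are measurable functions of the answers they receive.

**Lemma 5.1.** *For every $\sigma\in(0,1)$ there is $c_0\in(0,1)$ with the following property. Let $2\le k\le c_0N$ and $k'=\lfloor k/2\rfloor$. There is a random additive function $h$ on $N$ elements such that:*

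1. *always $0\le h(v)\le2/k'$ for all $v$, and some set $O$ of size $k'$ has $h(O)\ge1$;*
2. *every algorithm that makes at most $c_0N$ evaluations and returns a set $S$ of size at most $k$ has $\mathbb E[h(S)]\le\sigma$.*

**Proof.** Let $X\in\mathbb R^N$ have density $\pi(x)$ proportional to $\prod_jx_j^6(1-x_j)^6$ on $[0,1]^N$, and zero elsewhere. This density is twice continuously differentiable on $\mathbb R^N$. Let $O$ be an independent uniform set of size $k'$. With $M=6/\sigma$, put
$$h(v)=\frac{X_v+M\,\mathbf 1[v\in O]}{Mk'}.$$
The first property is immediate.

On the open cube, define
$$s_j=\partial_j\ln\pi=\frac6{x_j}-\frac6{1-x_j},\qquad H_j=-\partial_j^2\ln\pi=\frac6{x_j^2}+\frac6{(1-x_j)^2}.$$
The number $\kappa=(\mathbb E[H_j^2])^{1/2}$ is a finite absolute constant.

Consider a deterministic strategy that adaptively asks at most $c_0N$ subset sums of a vector $x$, and returns a set $S(x)$ of size at most $k$. Extend it arbitrarily to all real answers, so that it is defined for every $x\in\mathbb R^N$. Partition $\mathbb R^N$ into finitely many *cells* according to the sequence of sets asked and the set returned.

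On a cell $D$, let $\Pi$ be the orthogonal projection onto the span of the indicator vectors of the sets asked, and let $P=\mathrm{Id}-\Pi$. Adding a vector from the range of $P$ changes no answer. Hence $D$ is invariant under all such translations.

*Step 1: the projection $\Pi s$ is small.* For $z$ in the range of $P$, integration along lines parallel to $z$ gives $\int_D\partial_z^2\pi=0$. On the open cube,
$$\partial_z^2\pi=\pi\Big(\langle z,s\rangle^2-\sum_jz_j^2H_j\Big).$$
Summing over an orthonormal basis of the range of $P$, and then over the cells, gives $\mathbb E\|Ps\|^2=\mathbb E\sum_jP_{jj}H_j$. The same argument on all of $\mathbb R^N$ gives $\mathbb E\|s\|^2=\mathbb E\sum_jH_j$.

We subtract these identities. Since $\sum_j\Pi_{jj}^2\le\operatorname{tr}\Pi\le c_0N$, the Cauchy–Schwarz inequality yields
$$\mathbb E\|\Pi s\|^2=\mathbb E\sum_j\Pi_{jj}H_j\le\kappa\sqrt{c_0}\,N.\tag{7}$$

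*Step 2: one heavy element is rarely found.* Let $e_i$ be the $i$th unit vector, and put
$$z^i=M\Pi e_i,\qquad\lambda_i=|\langle z^i,s\rangle|,\qquad\mu_i=\Big(\sum_j(z^i_j)^2H_j\Big)^{1/2}.$$
Then $\sum_i\lambda_i^2=M^2\|\Pi s\|^2$ and $\sum_i\mu_i^2=M^2\sum_j\Pi_{jj}H_j$. By (7) and Cauchy–Schwarz,
$$\sum_i\mathbb E[\lambda_i+\mu_i]\le2M\sqrt\kappa\,c_0^{1/4}N.\tag{8}$$

On the open cube we also have
$$\pi(x-z^i)\ge(1-\lambda_i-\mu_i)\,\pi(x).\tag{9}$$
This is trivial if $\mu_i\ge1$. Otherwise $|z^i_j|/x_j$ and $|z^i_j|/(1-x_j)$ are less than $1/2$ for every $j$. The inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ then gives
$$\ln\pi(x-z^i)-\ln\pi(x)\ge-\langle z^i,s\rangle-\mu_i^2\ge-\lambda_i-\mu_i,$$
and (9) follows.

Translation by $MPe_i$ preserves the cell $D$. Therefore
$$\Pr[X+Me_i\in D]=\int_D\pi(x-Me_i)\,dx=\int_D\pi(x-z^i)\,dx.$$
Sum this over the cells whose returned set omits $i$, and use (9). We obtain
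$$\Pr[i\in S(X+Me_i)]\le\Pr[i\in S(X)]+\mathbb E[\lambda_i+\mu_i].$$
By (8),
$$\sum_i\Pr[i\in S(X+Me_i)]\le k+2M\sqrt\kappa\,c_0^{1/4}N.\tag{10}$$

*Step 3: the planted set.* Generate $O$ as $O'\cup\{i\}$, where $O'$ is a uniform set of size $k'-1$ and $i$ is uniform outside $O'$. Fix $O'$ and the random choices of the algorithm. The algorithm is then a strategy of the above kind, applied to $X+Me_i$.

There are at least $N/2$ choices for $i$. Also, $i$ is a uniform element of $O$ given $X$ and $O$. Thus (10) gives
$$\frac{\mathbb E|S\cap O|}{k'}=\Pr[i\in S]\le2c_0+4M\sqrt\kappa\,c_0^{1/4}.$$
Choose $c_0$ so that the right side is at most $\sigma/2$. The noise contributes at most $k/(Mk')\le3/M=\sigma/2$ to $h(S)$, and the second property follows. □

The next lemma builds the switch. It is a smooth version of the minimum of two quantities, an idea suggested by the hard function of Elenberg et al. [8]. Smoothing brings the submodularity ratio arbitrarily close to one.

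**Lemma 5.2.** *Let $\gamma,a\in(0,1)$, and let $A$ and $B$ be disjoint sets with $|B|=b\ge2/(a(1-\gamma))$. Let $h$ be additive on $A$, with $0\le h(v)\le2/b$. Define*
$$\psi(S)=\frac{xy}{x+y},\qquad\text{where }x=\frac{|S\cap B|}b\text{ and }y=a+h(S\cap A).$$
*Then $\psi$ is monotone and $\gamma$-weakly submodular, and*
$$\tfrac12\min\{x,y\}\le\psi(S)\le\min\{x,y\}.$$
*Moreover, $\psi(S)\ge\gamma/b$ whenever $S$ meets $B$.*

**Proof.** The function $\varphi(x,y)=xy/(x+y)$ is nondecreasing and concave for $x\ge0$ and $y>0$. It lies between $\frac12\min\{x,y\}$ and $\min\{x,y\}$.

Adding one element raises $x$ or $y$ by some $d\le2/b\le a(1-\gamma)$. Since $x+y\ge a$,
$$\varphi(x+d,y)-\varphi(x,y)=d\,\varphi_x(x,y)\,\frac{x+y}{x+y+d}\ge\frac{d\,\varphi_x(x,y)}{2-\gamma}\ge\gamma d\,\varphi_x(x,y).\tag{11}$$
The same holds in the second coordinate.

Suppose that adding $T$ to $L$ raises $(x,y)$ by $(d_1,d_2)$. Both coordinates are additive, so (11) and concavity give
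$$\sum_{v\in T}\psi_L(v)\ge\gamma\,(d_1\varphi_x+d_2\varphi_y)\ge\gamma\,\psi_L(T).$$
The last assertion follows from monotonicity and (11), because $\varphi_x(0,y)=1$. □

We now combine many independent switches.

**Theorem 5.3.** *For all $\gamma,\alpha\in(0,1)$ there are constants $c,k_0,D_0>0$ such that the following holds whenever $k_0\le k\le cn$. Consider a randomized algorithm that satisfies $\mathbb E[f(S_t)]\ge\alpha\,OPT_t$ at every time $t$, for every monotone $\gamma$-weakly submodular function and every oblivious sequence of updates.*

1. *In the fully dynamic model, its expected amortized cost is at least $cn$ on some instance with $\Delta\le D_0$.*
2. *In the insertion model and in the deletion model, for every $D\ge D_0$, its expected amortized cost is at least $c\min\{n,\ln D\}$ on some instance with $\Delta\le D$.*

**Proof.** Put $a=\sigma=\alpha/12$, $b=\lceil2/(a(1-\gamma))\rceil$, $k_0=2b$ and $D_0=\max\{b/\gamma,2/a\}$. Let $A$ have $N=\lfloor n/2\rfloor$ elements. Take $c\le1/2$ small enough that $k\le c_0N$, where $c_0$ comes from Lemma 5.1.

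Let $h_1,h_2,\dots$ be independent copies of the function of Lemma 5.1 on $A$, with planted sets $O_1,O_2,\dots$. Let $B_1,B_2,\dots$ be disjoint sets of $b$ new elements each. Since $k'\ge b$, Lemma 5.2 applies to $B_j$ and $h_j$, and gives a function $\psi_j$.

*The fully dynamic instance.* Let $J=n$ and $f=\sum_{j\le J}\psi_j$. This function is monotone and $\gamma$-weakly submodular. First insert $A$. Then, for $j=1,\dots,J$, insert the elements of $B_j$ and delete them again.

There are at most $(2b+1)n$ updates, and at most $n$ elements are available at any time. Every positive optimal value lies in $[\gamma/b,1]$, so $\Delta\le D_0$.

Let *checkpoint $j$* be the output given when $B_j$ is complete, and put $\omega_j=1$. Charge an evaluation to $j$ if it is made between the first insertion from $B_j$ and checkpoint $j$. Earlier evaluations avoid $B_j$, so they do not depend on $h_j$.

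*The instance for the other two models.* Put
$$\omega_j=(2/a)^j,\qquad J=\min\{\lfloor n/(2b)\rfloor,\lfloor\log_{2/a}D\rfloor\}.$$
The *index* of $S$ is the largest $j\le J$ with $S\cap B_j\ne\emptyset$. Define $f(S)=\omega_j(a+\psi_j(S))$ if $S$ has index $j$, and $f(S)=0$ if it has no index. A set of index $j$ satisfies
$$a\omega_j\le f(S)\le2\omega_j=a\omega_{j+1}.\tag{12}$$
Hence $f$ is monotone, and $\Delta\le(2/a)^J\le D$.

We check Definition 2.1 for sets $L$ and $T$. If $L\cup T$ has no index, there is nothing to prove. If $L$ and $L\cup T$ have the same index, Lemma 5.2 applies directly. Otherwise let $j$ be the index of $L\cup T$, let $q=|T\cap B_j|\ge1$, and let $d=a\omega_j-f(L)$. By (12), $d\ge0$. Lemma 5.2 gives
$$f_L(T)\le d+\omega_jq/b,\qquad f_L(v)\ge d+\gamma\omega_j/b\quad\text{for }v\in T\cap B_j.$$
Summing the second bound over these $q$ elements gives at least $\gamma f_L(T)$.

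In the insertion model, insert $A,B_1,\dots,B_J$ in this order. In the deletion model, start with all these elements and delete $B_J,\dots,B_1$ in this order. Let checkpoint $j$ be the output given when the available set is $A\cup B_1\cup\dots\cup B_j$. Charge an evaluation to $j$ if its set has index $j$. No other evaluation depends on $h_j$.

*The cost of one checkpoint.* In all three models, the set $B_j\cup O_j$ is feasible at checkpoint $j$, so the optimal value there is at least $\omega_j/2$. By Lemma 5.2 and (12), the output $S$ at this checkpoint satisfies
$$f(S)/\omega_j\le a+\min\{1,\ a+h_j(S\cap A)\}.\tag{13}$$

Let $Q_j$ be the number of evaluations charged to $j$. We obtain a static algorithm for $h_j$ as follows. It samples all the other functions $h_i$ and simulates the dynamic algorithm up to checkpoint $j$. An evaluation charged to $j$ costs one evaluation of $h_j$, and the others cost none. If more than $c_0N$ evaluations would be needed, it stops and returns $\emptyset$. Otherwise it returns $S\cap A$.

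By Lemma 5.1, the returned set has expected $h_j$-value at most $\sigma$. The assumed guarantee and (13) now give
$$\alpha/2\le2a+\sigma+\Pr[Q_j>c_0N].$$
Thus $\Pr[Q_j>c_0N]\ge\alpha/4$, and $\mathbb E[Q_j]\ge\alpha c_0N/4$.

No evaluation is charged twice. So for some fixed choice of the functions $h_j$, the expected total number of evaluations is at least $\alpha c_0NJ/4$. In the fully dynamic model we divide by at most $(2b+1)n$ updates. In the other two models we divide by $n$. After decreasing $c$ if necessary, both statements follow. □

**Remark 2.** We compare these bounds with the algorithms.

- **Both kinds of update.** The SLG with exact selection has expected guarantee $1-e^{-\gamma}-\epsilon$ and uses $O(n\log(1/\epsilon))$ evaluations [10, 12]. For fixed $\gamma<1$ and $0<\alpha<1-e^{-\gamma}$, and for $k$ as in Theorem 5.3, the optimal amortized cost is therefore $\Theta(n)$.
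- **One kind of update.** Under the same conditions, on instances with $\Delta\le D$ where $D\ge D_0$, Theorems 3.3, 4.2 and 5.3 place the optimal amortized cost within a factor $O(\log^3n)$ of $\min\{n,\ln D\}$.
- **The range of $k$.** Some restriction is needed at both ends. By (1), the best singleton has guarantee $\gamma/k$. For $k=n$ the problem is trivial.

## 6. Conclusion.

We have shown that the optimal static guarantee $1-e^{-\gamma}-\epsilon$ can be kept under deletions alone, or under insertions alone, when $\gamma$ is known. The amortized number of evaluations is polylogarithmic when the positive optimal values stay in a polynomial range. For submodular functions under deletions, no condition on the range is needed. When both kinds of update occur and $\gamma<1$, no algorithm with a constant guarantee saves more than a constant factor over rerunning the SLG, for the cardinalities covered by Theorem 5.3.

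The exact logarithmic factors remain open in the deletion and insertion models. Our bounds also count evaluations only. A pivot round draws $k$ elements, and it would be useful to know for which explicit objectives the running time can be made polylogarithmic as well.
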